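# Concentrated Populations of Unlabeled Networks: Returning Geodesics and a Spurious Principal Component

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graph Space is flat around a network without symmetries, so one expects the geodesic principal components of a population concentrated there to be its ordinary principal components. We show that this fails around a random template on $n\to\infty$ nodes, because a generalized geodesic can cross the population twice. Consider a nondegenerate sub-Gaussian population of fixed rank $d$, with random orientation and scale $1\ll\sigma^2\ll n/\log n$. Its first $d+1$ geodesic components consist of $d$ that follow the ordinary principal directions and exactly one spurious component, which fits two cluster centres. For Gaussian populations the spurious component comes second when the leading variances satisfy $\lambda_2<(2/\pi)\lambda_1$, and it then displaces the Principal Component Mean by $\sqrt{2/\pi}$ standard deviations. For a Gaussian population with one spike over isotropic noise, at any scale $\sigma^2\ll n/\log n$, even the first component has a sharp threshold. It follows the spike if the variance ratio exceeds an explicit constant $\lambda_*\approx2.93$, and is asymptotically orthogonal to the spike below that constant.

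*Keywords:* Network-valued data, Graph Space, Geodesic Principal Components, Principal points, Phase transition

## 1 Introduction

When networks are observed without a common labelling of their nodes, it is natural to treat them as adjacency matrices modulo permutations (Jain and Obermayer, 2009). Calissano, Feragen and Vantini (2020) call this quotient Graph Space. Building on Huckemann et al. (2010), they define its geodesic principal components (GPCs) as mutually orthogonal projections of straight lines that successively minimize the squared residuals. They estimate them with the Align All and Compute (AAC) algorithm, which they present as a heuristic beyond the first component. A simpler alternative is to align the data with a mean and apply ordinary principal component analysis (PCA), as in Guo et al. (2019).

We ask what the GPCs are in the easiest case: *if a population is so concentrated that its node correspondence is not in doubt, do they reduce to ordinary PCA?*

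Earlier work suggests that they should. The Fréchet mean of pairwise aligned data is their Euclidean mean (Mixon et al., 2026, Theorem 3.9). Differences between geodesic and tangent PCA have been traced to curvature (Huckemann and Ziezold, 2006; Vesseron et al., 2025). For concentrated data they have been found to be small, numerically in shape spaces (Huckemann and Hotz, 2009) and by Taylor expansion for geodesics through the mean (Lazar and Lin, 2017). The closest precedent for a failure in a flat space is the torus, where a dense geodesic fits any data (see Eltzner et al., 2018). That cannot happen in Graph Space, whose generalized geodesics leave every bounded set.

The answer is nevertheless negative, and a single return is enough. Take two networks $x+\sigma a$ and $x+\sigma b$ near a template $x$, and relabel the second by a permutation $t$. The line from $x+\sigma a$ to $t(x+\sigma b)$ projects to a curve through both networks. Its direction is essentially $tx-x$, regardless of $a$ and $b$. Such a curve can be orthogonal to the first GPC and still capture much of the variance along it.

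We determine the effect of these curves for large templates with independent weights, in two models. For nondegenerate, randomly oriented populations of fixed rank $d$ and scale $1\ll\sigma^2\ll n/\log n$, Theorem 7 identifies the first $d+1$ GPCs and the Principal Component Mean. Exactly one of these components returns, and its position is decided by a two-centre clustering problem. This model includes finite samples, on which AAC outputs ordinary PCA. For a Gaussian spike over isotropic noise, Theorem 9 gives the exact signal strength below which the first GPC itself returns.

Section 2 sets up the models and Section 3 develops the geometry. Section 4 states the main results, which Section 5 evaluates in two cases. The two theorems are proved in the Appendix.

## 2 Concentrated populations in Graph Space

Let $X=\mathbb R^{n\times n}$ with the Euclidean inner product. The group $T$ of node permutations acts on rows and columns simultaneously, with quotient map $\pi\colon X\to X/T$. A *generalized geodesic* is the image $\delta=\pi(\gamma)$ of a straight line. We call the lines $t\gamma$, indexed by $t\in T$, its *branches*, so that $d([y],\delta)=\min_t d(y,t\gamma)$.

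Directions are compared at a common representative. Two generalized geodesics are *orthogonal at* $[p]$ if every branch of one through $p$ is perpendicular to every branch of the other through $p$.

Our populations have the form $[x+\sigma Y]$, where
$$\sigma=\sigma_n>0,\qquad \sigma^2=o(n/\log n).$$
For comparison, $n/\log n$ is the order of the noise variance at which exact matching of Gaussian networks breaks down (Wu et al., 2022). The entries of the template $x$ are independent draws from a fixed sub-Gaussian law of variance one. We may assume that they are centred, since $T$ fixes constant matrices. The fluctuation $Y$ follows one of two models.

**Model A (fixed rank).** Here $Y=\sum_{i=1}^d\xi_iv_i$ and $\sigma\to\infty$. The vector $\xi\in\mathbb R^d$ has a fixed centred sub-Gaussian law with covariance $\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, where $\lambda_1>\dots>\lambda_d>\lambda_{d+1}:=0$. The orthonormal frame $v_1,\dots,v_d$ is uniformly random and independent of $x$. A finite sample corresponds to a uniform law for $\xi$ on finitely many points.

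**Model B (spike over noise).** Here $Y\sim N(0,\mathrm{Id}+(\lambda-1)v_1v_1^\top)$, where $\lambda\ge1$ is fixed and $v_1$ is any deterministic unit vector. We set $d=1$. The scale $\sigma$ may be arbitrarily small.

Write $\Sigma$ for the covariance of $Y$, $L$ for the span of the $v_i$, and $P$ for the orthogonal projection onto $L$. Expectations over the population are taken with the template and frame fixed. The phrase "with high probability" refers to the template and frame, as $n\to\infty$.

Minimizing squared residuals is the same as maximizing the *gain*
$$G(\delta)=\mathbb E\|Y\|^2-\sigma^{-2}\,\mathbb E\,d^2([x+\sigma Y],\delta).$$
In a Euclidean space, the gain of the $j$th principal axis is the $j$th eigenvalue of $\Sigma$.

**Definition 1** (after Calissano et al., 2020, Definition 6). The first GPC $\delta_1$ maximizes $G$. The second GPC $\delta_2$ maximizes $G$ among generalized geodesics that meet $\delta_1$ and are orthogonal to it at all common points. The *Principal Component Mean* $[\mu]$ minimizes the mean squared distance to the population over $\delta_1\cap\delta_2$. For $j\ge3$, $\delta_j$ maximizes $G$ among generalized geodesics that contain $[\mu]$ and are orthogonal to $\delta_1,\dots,\delta_{j-1}$ at all common points.

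These constraints need not be closed, so we allow an error of $e^{-n}$ in each maximization. Our results hold for every such choice, including exact maximizers when they exist.

Asymptotic estimates are uniform over these choices and over an event of high probability. In proofs we may therefore fix a sequence of outcomes and pass to subsequences freely. Limits of vectors in $L$ are taken in the coordinates of the frame. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. The letters $c,C$ denote positive constants.

## 3 On the geometry of generalized geodesics near a template

### 3.1 The orbit of the template

Let $m(t)$ be the number of nodes moved by $t$, and $S(t)$ the set of matrix entries that it moves. Then $m(t)n\le|S(t)|\le2m(t)n$, and at most $n^m$ permutations have $m(t)\le m$. Union bounds organized by $m(t)$, as below, are standard in graph matching.

**Lemma 1.** *With high probability, the following hold for all $t,t'\neq\mathrm{id}$, with $m=m(t)$ and $m'=m(t')$.*

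*(a) $\|tx-x\|^2=(2+o(1))|S(t)|$. In particular, $mn\le\|tx-x\|^2\le5mn$.*

*(b) $\langle tx-x,t'x-x\rangle\ge mm'/2$ if $m,m'\ge\log^2n$.*

*(c) No triangle with vertices in $Tx$ has an angle above $120^\circ$.*

*(d) $\|P(tx-x)\|=o(\|tx-x\|)$.*

*(e) In Model A, $\|P(tx-x)\|\le Cm\sqrt{\log n/n}$, and $\|v|_{S(t)}\|\le C\sqrt{m/n}$ for all unit $v\in L$.*

*Proof.* The inner product in (b) is $x^\top Ax$, with $A=(t-1)^\top(t'-1)$. Put $K=|S(t)\cap S(t')|\ge mm'$. The operator $A$ has norm at most $4$. It factors through the coordinates in $S(t)\cap S(t')$, so $\|A\|_{HS}^2\le16K$. Moreover,
$$\operatorname{tr}A=|S(t)|+|S(t')|-|S(t^{-1}t')|\ge K.$$
The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\mathbb P(|x^\top Ax-\operatorname{tr}A|>s)\le2\exp\big(-c\min\{s^2/\|A\|_{HS}^2,\ s/\|A\|\}\big).$$
For $s=\varepsilon K$ and $\varepsilon\le1$, this is at most $2e^{-c\varepsilon^2K}$. A union bound with $t=t'$ and $\varepsilon=n^{-1/4}$ gives (a). A union bound with $\varepsilon=1/2$ gives (b).

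By Bernstein's inequality, with high probability every row and column of $x$ has squared norm at most $2n$. Hence $\|(t'x-x)|_{S(t)}\|\le4\sqrt{mn}$, and
$$|\langle tx-x,t'x-x\rangle|\le3\|tx-x\|^2.$$
Let $\ell=\|tx-x\|\le\ell'=\|t'x-x\|$. If $\ell'\ge6\ell$, the cosine of the angle at $x$ is at least $-1/2$. If $\ell'<6\ell$, then (a) gives
$$\|tx-t'x\|^2\le(1+o(1))(\ell^2+\ell'^2)\le\ell^2+\ell'^2+\ell\ell',$$
with the same conclusion. This proves (c).

Finally, $\langle tx-x,v_i\rangle=\langle x,t^{-1}v_i-v_i\rangle$ is sub-Gaussian given the frame. A union bound shows that its absolute value is at most $C\sqrt{m\log n}\,\|v_i|_{S(t)}\|$ for all $t$ and $i$, which gives (d). In Model A, with high probability all rows and columns of the $v_i$ have squared norm at most $2/n$, which gives (e). □

From now on we work on this event.

### 3.2 Simple and returning geodesics

Write a branch $t\gamma$ as $x+\sigma a_t+\mathbb Rw_t$, with $\|w_t\|=1$ and $a_t\perp w_t$. We call $a_t$ its *offset* and $w_t$ its *direction*. Then
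$$G(\delta)=\mathbb E\max_tg_t,\qquad g_t=2\langle a_t,Y\rangle-\|a_t\|^2+\langle w_t,Y\rangle^2.\tag{1}$$
In particular, $G(\delta)\ge w_t^\top\Sigma w_t-\|a_t\|^2$ for every branch.

**Lemma 2.** *At most $2\exp(16\sigma^2R^2\log n/n)$ branches of a generalized geodesic have $\|a_t\|\le R$. At most two have $\sigma\|a_t\|\le\sqrt n/4$.*

*Proof.* Since $\sigma\|a_t\|=d(t^{-1}x,\gamma)$, we count orbit points within $\sigma R$ of $\gamma$. Suppose that three of them are pairwise more than $4\sigma R$ apart. Each side of their triangle then makes an angle below $30^\circ$ with $\gamma$. The angle at the middle vertex exceeds $120^\circ$, contrary to Lemma 1(c).

The points are therefore covered by two balls of radius $4\sigma R$ centred in the orbit. By Lemma 1(a), each point differs from the centre of its ball by a permutation moving at most $16\sigma^2R^2/n$ nodes. Both claims follow. □

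Consider a sequence of generalized geodesics, indexed by $n$. Along a subsequence, the two smallest values of $\|a_t\|$ converge in $[0,\infty]$, and the third tends to infinity by Lemma 2.

**Definition 2.** A *pass* is a branch whose offset stays bounded. A generalized geodesic is *simple* if it has one pass and *returning* if it has two.

**Lemma 3.** *If $\delta$ has no pass, then $G(\delta)\to-\infty$. Otherwise:*

*(a) If $\delta$ is simple, with offset $a$ and direction $w$, then $G(\delta)=w^\top\Sigma w-\|a\|^2+o(1)$. The error is negligible if $\|Pw\|\ge c$.*

*(b) If $\delta$ is returning, with passes $\gamma$ and $t^{-1}\gamma$, then $G(\delta)=\mathbb E\max(g,g')+o(1)$, where $g,g'$ are their terms in (1). Up to sign and an error $o(1)$, their directions are the unit vectors along $tx-x$ and $t^{-1}x-x$. Both are asymptotically orthogonal to $L$.*

*Proof.* Put $D_t=\|a_t\|$. For $D_t\ge1$,
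$$g_t+D_t^2/2\le4\langle a_t/D_t,Y\rangle^2+\langle w_t,Y\rangle^2-D_t^2/4.$$
The one-dimensional marginals of $Y$ are uniformly sub-Gaussian, so $\mathbb E(g_t+D_t^2/2)_+\le Ce^{-cD_t^2}$.

Let $R\to\infty$ be the smallest $D_t$ among branches that are not passes. Lemma 2 and $\sigma^2\log n/n\to0$ give
$$\sum_{D_t\ge R}\mathbb E(g_t+D_t^2/2)_+\le Ce^{-cR^2}.$$
Up to this error, all these branches can be bounded above by the constant $-R^2/2$ in (1). This settles the case of no pass. For a pass we also have $\mathbb E(-R^2/2-g)_+\le Ce^{-cR^2}$, and therefore
$$0\le G(\delta)-\mathbb E\max_{\text{passes}}g\le Ce^{-cR^2}.$$

Let $\gamma$ be a pass with direction $w$, and suppose that $tx\ne x$ lies within $\sigma D$ of $\gamma$. The component of $tx-x$ perpendicular to $w$ has norm at most $\sigma(D+C)$. For bounded $D$ this is $o(\|tx-x\|)$, which proves (b) by Lemma 1(d).

If instead $\|Pw\|\ge c$, Lemma 1(d) bounds the angle between $\mathbb Rw$ and $tx-x$ from below. Then $R\ge c\sqrt n/\sigma$, so $e^{-cR^2}$ is negligible. □

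### 3.3 Orthogonality

To build competitors in Definition 1, it suffices to check orthogonality at one point.

**Lemma 4.** *Fix $j\ge2$. Let $\|p-x\|=O(\sigma)$, with $[p]\in\delta_1$ if $j=2$ and $[p]=[\mu]$ if $j\ge3$. Let $W$ be spanned by the directions of the branches of $\delta_1,\dots,\delta_{j-1}$ through $p$. Then*
$$G(\delta_j)\ge G(\pi(p+\mathbb Rw))-e^{-n}\qquad\text{for every unit }w\perp W.$$

*Proof.* Lemma 2 gives $\dim W\le2(j-1)$, so $\dim W^\perp\ge3$ for large $n$. A line through $p$ can meet a given branch not containing $p$ only if its direction lies in a certain two-dimensional subspace. Hence, for a dense set of unit $w\in W^\perp$, the line $p+\mathbb Rw$ meets the earlier branches only at $p$.

The earlier branches cover the orbit of $p$, and $p$ has trivial stabilizer by Lemma 1(a). So no other branch of the new geodesic contains $p$, and the geodesic is admissible. The claim follows because $G$ is continuous in $w$. □

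For $a,b\in X$, define the gain of a pair of centres by
$$Q(a,b)=\mathbb E\|Y\|^2-\mathbb E\min\{\|Y-a\|^2,\|Y-b\|^2\}.$$
The next lemma shows that a geodesic can attain this gain while being orthogonal to the directions in which the population varies.

**Lemma 5.** *In Model A, let $a,b\in L$ have fixed coordinates in the frame. The following holds with high probability. Let $p=x+\sigma a+o(\sigma)$, and let $W$ be spanned by at most $d$ orthonormal vectors negligibly close to $L$. Then some line through $p$ perpendicular to $W$ projects to a geodesic of gain at least $Q(a,b)-o(1)$.*

*Proof.* We first find a permutation $t$ with
$$m(t)=o(n),\qquad P(tx-x)=\sigma(a-b)+o(\sigma).\tag{2}$$
If $a=b$, take the identity. Otherwise write $e=(a-b)/\|a-b\|=\Gamma/\|\Gamma\|$, with $\Gamma$ standard Gaussian and independent of $x$.

Fix $k=\lceil n/\sqrt{\log n}\rceil$ disjoint transpositions. A greedy packing gives $\exp(ck)$ subsets of them with pairwise symmetric differences of size at least $k/4$. By Lemma 1(a), the corresponding products $t$ give vectors $tx-x$ of norm at most $C\sqrt{kn}$ that are pairwise at least $c\sqrt{kn}$ apart.

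Sudakov's inequality states that $N$ vectors $z$ at pairwise distances at least $\ell$ satisfy $\mathbb E\max_z\langle z,\Gamma\rangle\ge c\ell\sqrt{\log N}$. By Gaussian concentration, this maximum has fluctuations $O(\max\|z\|)$ (see Vershynin, 2018). Since $\|\Gamma\|\sim n$, with high probability one of our products satisfies
$$\langle tx-x,e\rangle\ge ck/\sqrt n\gg\sigma.$$

Apply its transpositions one at a time. By Lemma 1(a,e), each step changes the inner product by at most $C\sqrt n\cdot C/\sqrt n$. Some partial product $t$ therefore has $\langle tx-x,e\rangle=\sigma\|a-b\|+O(1)$.

This $t$ can be chosen as a function of $x$ and $e$. Complete $e$ to an orthonormal basis of $L$ with fixed frame coordinates. Given $x$ and $e$, each other basis vector is uniform on the unit sphere of $e^\perp$, so its inner product with $tx-x$ has mean zero and variance $O(k/n)$. As $\sigma\to\infty$, this proves (2).

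Now put $z=t(x+\sigma b)$. Lemma 1(e) gives $tb=b+o(1)$, so $P(z-p)=o(\sigma)$ by (2). Since $\|z-p\|=O(n)$, the projection of $z-p$ onto $W$ is also $o(\sigma)$. Subtract this projection from $z$, and take a line perpendicular to $W$ through $p$ and the resulting point. Its image contains $[x+\sigma a+o(\sigma)]$ and $[x+\sigma b+o(\sigma)]$, so its gain is at least $Q(a,b)-o(1)$. □

Such a return must move many nodes. As a result, two of them cannot be orthogonal to each other.

**Lemma 6.** *In Model A, let $a,b,b'\in X$ be bounded, and put*
$$q=t(x+\sigma b)-(x+\sigma a),\qquad q'=t'(x+\sigma b')-(x+\sigma a).$$
*Suppose that $\langle q,e\rangle=o(\sigma)$ and $|\langle b-a,e\rangle|\ge c$ for some unit $e\in L$. Suppose the same for $q',b'$ and some unit $e'\in L$. Then $\langle q,q'\rangle>0$ for large $n$.*

*Proof.* Put $m=m(t)$ and $m'=m(t')$. We have
$$\langle q,e\rangle=\langle tx-x,e\rangle+\sigma\langle b,t^{-1}e-e\rangle+\sigma\langle b-a,e\rangle.$$
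Lemma 1(e) gives $c\sigma\le Cm\sqrt{\log n/n}+C\sigma\sqrt{m/n}$. Hence $m\ge c\sigma\sqrt{n/\log n}$, and likewise for $m'$. By Lemma 1(a,b),
$$\langle q,q'\rangle\ge mm'/2-C\sigma\sqrt n\,(\sqrt m+\sqrt{m'})-C\sigma^2.$$
The subtracted terms are $o(mm')$. Indeed, $\sigma\sqrt{nm}/(mm')\le C\sqrt{\log n/m}$, the same holds with $m$ and $m'$ exchanged, and $\sigma^2/(mm')\le C\log n/n$. □

## 4 Statistics

### 4.1 The components of a population of fixed rank

In Model A, define
$$\beta_2=\max_{a\in\mathbb Rv_1,\ b\in L}Q(a,b),\qquad \beta_j=\max_{a=0,\ b\in L}Q(a,b)\quad(j\ge3).$$
These are two-means problems with one centre constrained, and their values depend only on the law of $\xi$. They are positive, as one sees from $a=0$ and $b=\varepsilon v_1$. The maxima are attained because $Q$ is continuous and its upper limit at infinity is at most zero. Put
$$J=\min\{j\ge2:\lambda_j<\beta_j\}\le d+1.$$

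**Theorem 7 (Exactly one spurious component).** *In Model A, assume that $\xi_1$ is not supported on two points and that $\lambda_j\ne\beta_j$ for $2\le j\le d$. With high probability, $[\mu]=[x+\sigma\alpha]$ for a bounded $\alpha$, and the following hold.*

*(i) For $j<J$, $\delta_j$ is simple, with offset $o(1)$ and direction $\pm v_j+o(1)$. Its gain is $\lambda_j+o(1)$.*

*(ii) The component $\delta_J$ is returning, and both its directions are asymptotically orthogonal to $L$. Its offsets are $\alpha+o(1)$ and $b$, where $(\alpha,b)$ is within $o(1)$ of a maximizing pair for $\beta_J$. Its gain is $\beta_J+o(1)$.*

*(iii) For $J<j\le d+1$, $\delta_j$ is simple, with offset $\alpha+o(1)$ and direction $\pm v_{j-1}+o(1)$. Its gain is $\lambda_{j-1}-\|\alpha\|^2+o(1)$.*

*Proof.* See the Appendix. □

Thus $\delta_J$ crosses the population in directions that carry asymptotically none of its variance. It owes its rank to the positions of its two passes.

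**Corollary 8.** *Under the assumptions of Theorem 7, let the population be a finite sample. With high probability, AAC with exact alignment returns the ordinary principal axes $\pi(x+\mathbb Rv_j)$, $j\le d$. If $J\le d$, the gain of its $J$th output falls short of that of the $J$th GPC by $\beta_J-\lambda_J+o(1)$.*

*Proof.* The observations lie within $O(\sigma)=o(\sqrt n)$ of $x$. By Lemma 1(a), the initial alignment recovers the representatives $x+\sigma Y$ up to a common permutation, and PCA gives the stated axes. By the proof of Lemma 3(a), all other branches of each axis are at distance at least $c\sqrt n$ from $x$. Realignment therefore changes nothing. The gains are given by Lemma 3(a) and Theorem 7. □

### 4.2 The first component under isotropic noise

Under isotropic noise, a returning geodesic also collects variance along its passes, so it can compete for first place. For a standard normal variable $Z$, put
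$$H(\lambda)=1+\max_{r\ge0}\left\{\sqrt{\tfrac2\pi}\;\mathbb E\sqrt{r^2+\tfrac34Z^2}-\frac{r^2}{4\lambda}\right\}.$$
The constant $3/4=\sin^260^\circ$ comes from the largest limiting angle between two passes.

**Theorem 9 (Threshold for the first component).** *The equation $H(\lambda)=\lambda$ has a unique solution $\lambda_*$. In Model B, the following hold with high probability.*

*(i) If $\lambda>\lambda_*$, then $\delta_1$ is simple, with offset $o(1)$ and direction $\pm v_1+o(1)$.*

*(ii) If $1\le\lambda<\lambda_*$, then $\delta_1$ is returning, and both its directions are asymptotically orthogonal to $v_1$. Its gain is at least $H(\lambda)-o(1)$, where $H(\lambda)>\lambda$.*

*Proof.* See the Appendix. □

Numerically, $\lambda_*\approx2.93$. The threshold does not depend on $\sigma$, so shrinking the population does not remove the effect.

## 5 Two case studies

### 5.1 Case study 1: Gaussian populations

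Let $\xi$ be Gaussian in Model A. The computation of $\beta_j$ is then a classical grouping problem (Cox, 1957; Flury, 1990). Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. We use the fact that
$$\psi(s)=\frac{\varphi(s)^2}{\Phi(s)\Phi(-s)}\quad\text{is strictly decreasing in }|s|,\qquad\psi(0)=\frac2\pi\tag{3}$$
(Sampford, 1953).

Let $A$ be the event that $b$ is the nearer centre, and write $\mathbb P(A)=\Phi(-s)$. Then $\|\mathbb E[Y1_A]\|\le\sqrt{\lambda_1}\varphi(s)$, with equality exactly for half-spaces normal to $v_1$. Optimizing the centres for a given $A$ yields $Q(a,b)\le\lambda_1\psi(s)$ and $Q(0,b)\le\lambda_1\varphi(s)^2/\Phi(-s)$. Half-spaces attain the maxima of these bounds, so
$$\beta_2=\frac2\pi\lambda_1,\qquad\beta_3=\lambda_1\max_s\frac{\varphi(s)^2}{\Phi(-s)}\approx0.405\,\lambda_1.$$
The optimal centres for $\beta_2$ are $\pm\sqrt{2\lambda_1/\pi}\,v_1$.

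If $\lambda_2<2\lambda_1/\pi$, the second GPC is spurious. The Principal Component Mean then lies $\sqrt{2/\pi}$ standard deviations from the template along the first axis. The components $\delta_3,\dots,\delta_{d+1}$ are forced through this point and have negative limiting gain: each fits the population worse than the single network $[x]$ does.

If $\lambda_2>2\lambda_1/\pi$, then $\alpha\to0$. Barring ties, the spurious component enters at the first $j\ge3$ with $\lambda_j<\beta_3$.

| $(\lambda_1,\lambda_2,\lambda_3)$ | $J$ | Limiting gains of $\delta_1,\dots,\delta_4$ |
|---|---|---|
| $(1,\ 0.5,\ 0.2)$ | 2 | $1,\ 0.637,\ -0.137,\ -0.437$ |
| $(1,\ 0.7,\ 0.2)$ | 3 | $1,\ 0.7,\ 0.405,\ 0.2$ |

### 5.2 Case study 2: Three networks on a shortest path

Take $d=1$ and $\xi$ uniform on $\{-1,0,1\}$ in Model A. The sample consists of three equally spaced networks on a shortest path, with Fréchet mean $[x]$. Here $\lambda_1=2/3$ and $\beta_2=1/2$, with optimal centres $\{-1,1/2\}$ or $\{1,-1/2\}$.

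In the limit, the gain of the first GPC equals the whole variance. The second GPC is orthogonal to it, yet its gain is three quarters of the same variance. The Principal Component Mean lies at distance at least $(1/2-o(1))\sigma$ from the Fréchet mean.

## 6 Discussion and conclusion

Flatness around the data and unambiguous node matching do not make geodesic PCA Euclidean. In Model A one return can be made orthogonal to the principal directions, but two such returns cannot be orthogonal to each other. This is why exactly one of the first $d+1$ components is spurious. On finite samples in this model, the AAC heuristic gives the interpretable answer, and a global solver for the defining problem would introduce the spurious component.

Our results are asymptotic in $n$ and concern directed networks with scalar weights around a random template. Theorem 9 concerns the population component. Theorem 7 assumes $\sigma\to\infty$ and a random orientation, and some condition on the orientation is necessary. If $v_1$ is a constant matrix, then $\langle\cdot,v_1\rangle$ is invariant under $T$, and a geodesic orthogonal to $v_1$ cannot separate two centres along it. We have not determined the higher components for bounded $\sigma$.

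## Appendix

### Proof of Theorem 7

Since $Y\in L$, we have $Q(a,b)\le Q(Pa,Pb)$. By Lemma 3(b), a returning geodesic with offsets $a,b$ has gain $Q(a,b)+o(1)$.

Also $Q(a,a)=-\|a\|^2$. For distinct $a,b\in L$, put $e=(b-a)/\|b-a\|$. Comparing the two centres with the line through them gives
$$Q(a,b)\le e^\top\Sigma e-d^2(0,a+\mathbb Re).\tag{4}$$
Equality requires $\langle Y,e\rangle\in\{\langle a,e\rangle,\langle b,e\rangle\}$ almost surely. We choose the signs of directions as convenient.

*Step 1: the first component.* The line $x+\mathbb Rv_1$ shows that $G(\delta_1)\ge\lambda_1-e^{-n}$, so $\delta_1$ has a pass. If it were returning, the limits of its projected offsets would satisfy $Q(a,b)\ge\lambda_1$. By (4), $\xi_1$ would then be supported on two points.

Hence $\delta_1$ is simple, with pass $\gamma_1=x+\sigma a_1+\mathbb Ru_1$. Lemma 3(a) first gives $\|Pu_1\|\to1$. It then gives $u_1^\top\Sigma u_1-\|a_1\|^2\ge\lambda_1$ up to a negligible error. Since $\lambda_1>\lambda_2$, both $a_1$ and $u_1-v_1$ are negligible.

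*Step 2: locating the Principal Component Mean.* Lemmas 4 and 5 give $G(\delta_2)\ge\beta_2-o(1)$, so $\delta_2$ has a pass. Choose the representative $\mu$ on $\gamma_1$, and let $\gamma$ be a branch of $\delta_2$ through $\mu$. Each pass of $\delta_2$ corresponds to an orbit point $tx$ within $O(\sigma)$ of $\gamma$. Since $\gamma\perp u_1$, Lemma 1(d) gives
$$\|\mu-x\|\le|\langle tx-x,u_1\rangle|+O(\sigma)\le o(\|tx-x\|)+O(\sigma).\tag{5}$$

Suppose that $\gamma$ is not itself a pass. Then every such $t$ differs from the identity, and by (5) the vector $tx-x$ makes an angle $o(1)$ with $\gamma$.

- If $\delta_2$ is simple, its pass $t^{-1}\gamma$ is asymptotically parallel to $x-t^{-1}x$. Lemmas 1(d) and 3(a) give $G(\delta_2)\le o(1)$, contradicting $\beta_2>0$.
- If $\delta_2$ is returning, there are two such points $tx$ and $t'x$. All sides of the triangle $x,tx,t'x$ make an angle $o(1)$ with $\gamma$, contradicting Lemma 1(c).

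So (5) holds with $t=\mathrm{id}$. Thus $\mu=x+\sigma\alpha$, where $\alpha\in a_1+\mathbb Ru_1$ is bounded and negligibly close to $\mathbb Rv_1$.

For $j\ge2$, choose a branch $\mu+\mathbb Ru_j$ of $\delta_j$. It is a pass, the $u_j$ are orthonormal, and $\langle\alpha,u_j\rangle=\langle a_1,u_j\rangle$ is negligible. Lemma 3 leaves two possibilities.

- **(S)** $\delta_j$ is simple and $G(\delta_j)=u_j^\top\Sigma u_j-\|\alpha\|^2+o(1)$. The error is negligible if $\|Pu_j\|\ge c$.
- **(R)** $\delta_j$ is returning, with second offset $b_j$, and $G(\delta_j)=Q(\alpha,b_j)+o(1)$. Moreover $Pu_j\to0$, and $u_j$ is parallel to $q_j=t_j(x+\sigma b_j)-\mu$ for some $t_j\ne\mathrm{id}$. Note that $\|q_j\|=O(n)$.

*Step 3: the components with $2\le j<J$.* We show by induction that (S) holds and that $\alpha$ and $u_j-v_j$ are negligible.

Apply Lemma 4 with a negligible perturbation of $v_j$, at $p=x+\sigma a_1$ if $j=2$ and at $p=\mu$ otherwise. This gives $G(\delta_j)\ge\lambda_j$ up to a negligible error. Case (R) would give at most $\beta_j+o(1)$, and $\beta_j<\lambda_j$. So (S) holds. It forces $\|Pu_j\|\ge c$, and hence holds with negligible error.

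The coordinates of $u_j$ along $v_1,\dots,v_{j-1}$ are negligible. Therefore
$$(\lambda_j-\lambda_{j+1})\big(1-\langle u_j,v_j\rangle^2\big)+\|\alpha\|^2$$
is negligible. This completes the induction and proves (i).

*Step 4: the component $\delta_J$.* Lemmas 4 and 5 give $G(\delta_J)\ge\beta_J-o(1)$. Case (S) would give at most $\lambda_J+o(1)$, so (R) holds. It follows that $G(\delta_J)\to\beta_J$, and that every limit of $(P\alpha,Pb_J)$ is a maximizing pair.

Since $\beta_J>0$, the second centre of such a pair is strictly nearer with positive probability. A non-vanishing component of $b_J$ outside $L$ would then lower $Q$ by a fixed amount. Hence $b_J-Pb_J\to0$, which proves (ii).

We record two consequences. By (4) and $\beta_J>\lambda_J$, along a subsequence there is an $i<J$ with $|\langle b_J-\alpha,v_i\rangle|\ge c$. Since $q_J\perp u_i$, the product $\langle q_J,v_i\rangle$ is negligible. So $q_J$ satisfies the hypothesis of Lemma 6. Furthermore, the second pass of $\delta_J$ does not contain $\mu$, because its direction is asymptotically orthogonal to $v_i$.

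*Step 5: the components with $J<j\le d+1$.* We use the following induction hypothesis. Each earlier component has exactly one branch through $\mu$, and $W=\operatorname{span}(u_1,\dots,u_{j-1})$ is negligibly close to
$$\widetilde W=\operatorname{span}(f_1,\dots,f_{j-2},u_J),\qquad f_i\in L,\quad f_i=v_i+o(1).$$
Here subspaces are compared through their orthogonal projections. For $j=J+1$ the hypothesis holds with $f_i=v_i$.

Since $Pu_J\to0$, the space $W^\perp$ contains a unit vector $v_{j-1}+o(1)$. Lemma 4 gives
$$G(\delta_j)\ge\lambda_{j-1}-\|\alpha\|^2-o(1).\tag{6}$$

Suppose that (R) holds. Then $q_j\perp q_J$, and $\langle q_j,f_i\rangle$ is negligible for $i\le j-2$. Lemma 6 forces $\langle b_j-\alpha,f_i\rangle\to0$ for all these $i$. The limits $a,b$ of $P\alpha,Pb_j$ thus satisfy
$$a\in\mathbb Rv_1,\qquad b-a\in\operatorname{span}(v_{j-1},\dots,v_d).$$
In particular $a\perp b-a$. If $a\neq b$, then (4) gives $Q(a,b)\le\lambda_{j-1}-\|a\|^2$. Equality would make the centred, nonzero variable $\langle Y,e\rangle$ take only the values $0$ and $\|b-a\|$, which is impossible. If $a=b$, strict inequality is immediate. Either case contradicts (6).

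So (S) holds. Together with (6) and $u_j\perp W$, this gives $u_j=v_{j-1}+o(1)$ and the gain stated in (iii).

It remains to restore the induction hypothesis. Let $u'$ be the projection of $u_j$ onto $L+\mathbb Ru_J$. This space contains $\widetilde W$, so $u'$ is negligibly close to $W^\perp$. Apply Lemma 4 to a negligible perturbation of $u'/\|u'\|$. Up to a negligible error,
$$G(\delta_j)\ge\frac{u_j^\top\Sigma u_j}{\|u'\|^2}-\|\alpha\|^2.$$
The error in (S) is negligible too, so $1-\|u'\|^2$ is negligible.

Thus $u_j$ is negligibly close to $f_{j-1}+su_J$, for some $f_{j-1}\in L$ and $s\in\mathbb R$. Projecting onto $L^\perp$ gives $s\to0$, and hence $f_{j-1}=v_{j-1}+o(1)$. The vectors $f_1,\dots,f_{j-1},u_J$ are asymptotically orthonormal, so their span is negligibly close to $\operatorname{span}(u_1,\dots,u_j)$. This completes the induction. □

### Proof of Theorem 9

Rescaling $r$ gives
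$$\frac{H(\lambda)}\lambda=\frac1\lambda+\max_{r\ge0}\left\{\sqrt{\tfrac2\pi}\;\mathbb E\sqrt{r^2+\tfrac{3Z^2}{4\lambda^2}}-\frac{r^2}4\right\}.$$
This is continuous and strictly decreasing in $\lambda$, with limit $2/\pi$. Also $H(\lambda)\ge1+2\lambda/\pi$. Hence $\lambda_*$ exists, is unique, and satisfies $\lambda_*\ge\pi/(\pi-2)>11/4$.

Let $w,w'$ be unit vectors orthogonal to $v_1$, and let $\kappa$ be the sine of their angle. Let $U,U'$ be the coordinates of $Y$ along their two bisectors, in a plane orthogonal to $v_1$. These are independent standard normal variables. If $Z$ is a further independent standard normal variable, then
$$\langle w,Y\rangle^2-\langle w',Y\rangle^2=2\kappa UU',\qquad\mathbb E|\kappa UU'+rZ|=\sqrt{\tfrac2\pi}\;\mathbb E\sqrt{r^2+\kappa^2Z^2}.\tag{7}$$

For (ii), let $t$ be a 3-cycle, let $r$ attain the maximum in $H(\lambda)$, and put $a=rv_1/(2\sqrt\lambda)$. The line through $x+\sigma a$ and $t(x-\sigma a)$ projects to a returning geodesic with offsets $\pm a+o(1)$. The triangle $x,tx,t^{-1}x$ is equilateral, so by Lemma 3(b) the angle between the passes tends to $60^\circ$. Using (7) and $\max(g,g')=(g+g'+|g-g'|)/2$, we find that the gain tends to
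$$1-\frac{r^2}{4\lambda}+\mathbb E\left|\tfrac{\sqrt3}2UU'+rZ\right|=H(\lambda)>\lambda.$$
Simple geodesics have gain at most $\lambda+o(1)$. Hence $\delta_1$ is returning, and Lemma 3(b) gives (ii).

For (i), we need an upper bound over all offsets.

**Lemma 10.** *Let $\lambda\ge11/4$, and let $w,w'$ be unit vectors orthogonal to $v_1$ with $\kappa\le\sqrt3/2$. Define $g,g'$ as in (1), with these directions and arbitrary vectors $a,a'$. Then*
$$\mathbb E\max(g,g')\le\max\{H(\lambda),\ \lambda-0.01\}.$$

Assume the lemma for now. For every $t\ne\mathrm{id}$, Lemma 1(a) and $S(t^2)\subset S(t)$ give
$$\|tx-t^{-1}x\|\le(1+o(1))\|tx-x\|,\qquad\|t^{-1}x-x\|=\|tx-x\|.$$
So the passes of a returning geodesic make an angle of at most $60^\circ+o(1)$. After changing their directions by $o(1)$, Lemma 10 applies. For $\lambda>\lambda_*$, it keeps their gain below $\lambda$ by a fixed margin.

Since the line $x+\mathbb Rv_1$ has gain at least $\lambda$, the component $\delta_1$ is simple. Lemma 3(a) gives $w^\top\Sigma w-\|a\|^2\ge\lambda-o(1)$ for its pass, which proves (i). □

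*Proof of Lemma 10.* Let $\varepsilon=1$ where $g\ge g'$, and $\varepsilon=-1$ elsewhere. Put $F=\mathbb E\max(g,g')$ and $\rho=(\mathbb E\varepsilon)^2$. If $\rho=1$ then $F\le1$, so assume $\rho<1$.

The vector $\mathbb E[\varepsilon\Sigma^{-1/2}Y]$ has squared norm $y+M^2$, where
$$y=(\mathbb E[\varepsilon U])^2+(\mathbb E[\varepsilon U'])^2,\qquad M=\mathbb E[\varepsilon Z]\ge0,$$
and $Z$ is a suitable standard normal coordinate independent of $U,U'$. Optimizing $a,a'$ with $\varepsilon$ held fixed and using (7), we obtain
$$F\le1+\kappa\,\mathbb E[\varepsilon UU']+\frac{\|\mathbb E[\varepsilon Y]\|^2}{1-\rho}\le1+\kappa\,\mathbb E[\varepsilon UU']+\frac{\lambda M^2+y}{1-\rho}.\tag{8}$$

Define $I(u)=2\varphi(\Phi^{-1}((1+u)/2))$ on $[-1,1]$. This is the largest value of $\mathbb E[\zeta Z]$ over variables $|\zeta|\le1$ of mean $u$, and it is attained by a threshold function of $Z$. By (3),
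$$\frac{M^2+y}{1-\rho}\le\frac{I(\sqrt\rho)^2}{1-\rho}=\psi\Big(\Phi^{-1}\big(\tfrac{1+\sqrt\rho}2\big)\Big)\le\frac2\pi.\tag{9}$$
Also $\kappa\,\mathbb E[\varepsilon UU']\le\sqrt3/\pi<0.552$. Put $\eta=M^2/(1-\rho)$. Two cases are immediate.

- If $\rho\ge1/2$, the left side of (9) is at most $\psi(1.05)<0.43$. Then $F\le1.552+0.43\lambda\le\lambda-0.01$.
- If $\eta\le0.3$, then $F\le1.552+2/\pi+0.3(\lambda-1)\le\lambda-0.01$.

In the remaining case, $\rho<1/2$ and $0.3<\eta\le2/\pi$. We symmetrize the partition. Let $u=\mathbb E[\varepsilon\mid U,U']$, and let
$$u_0(U,U')=\tfrac14\sum_{s,s'=\pm1}ss'\,u(sU,s'U')$$
be its orthogonal projection onto the functions odd in both variables. Then $\mathbb E[\varepsilon UU']=\mathbb E[u_0UU']$ and $M\le\mathbb EI(u)$. Bessel's inequality for $1,U,U'$ gives $\mathbb Eu^2-\mathbb Eu_0^2\ge\rho+y$.

Put $c_0=\sqrt{\pi/2}$. Since $I''=-1/I\le-c_0$, the even function $I(u)+c_0u^2/2$ is concave. Jensen's inequality over the four sign changes yields
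$$M_0:=\mathbb EI(u_0)\ge M+\tfrac{c_0}2(\rho+y),$$
and therefore
$$M_0^2\ge M^2+c_0M\rho+(c_0M+\pi\rho/4)\,y.$$
Now $c_0M\ge\sqrt{\pi\eta/4}\ge\max(\eta,0.48)$, so $M^2+c_0M\rho\ge\eta$. For $0\le\rho\le1/2$, concavity and the endpoint values give
$$(1-\rho)(0.48+\pi\rho/4)\ge0.43>1/\lambda.$$
Hence $\lambda M_0^2\ge(\lambda M^2+y)/(1-\rho)$.

Finally, put $r=2\lambda M_0$. The extremal property of $I$ gives $zu+rI(u)\le\mathbb E|z+rZ|$ for all real $z$ and $|u|\le1$. By (8) and (7),
$$F\le1+\mathbb E[\kappa UU'u_0+rI(u_0)]-\frac{r^2}{4\lambda}\le1+\mathbb E|\kappa UU'+rZ|-\frac{r^2}{4\lambda}\le H(\lambda).\qquad\square$$
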